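# The Minimax Number of Stages for One-Covariate-at-a-Time Selection in Additive Models under a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-covariate-at-a-time multiple testing (OCMT) needs several stages because some signals stay hidden until others have been selected. This paper determines how many. We consider all procedures that scan the $p$ covariates in a fixed order once per stage and hold $o(p/\log^7n)$ covariates and bits in memory, with no limit on computation. The model is a smooth sparse additive regression with sub-Gaussian errors, polynomially many covariates and a growing number of signals. Each signal has norm at least $\rho$, where $\rho\to0$ more slowly than $\sqrt{\log n}$ times the univariate estimation rate. On small sets of covariates, the eigenvalues of the additive correlation operator lie in $[a,b]$, except for at most $r$ that may be arbitrarily large. Let $\theta=\log\{(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\}$. We prove that the minimax share of signal variance left unexplained after $K$ stages converges to $1/\cosh^2\{(K-r)_+\theta\}$, and that selecting the true model takes $(1+o(1))\theta^{-1}\log(1/\rho)$ stages in the worst case. Both limits are attained by ranking the OCMT statistics and admitting geometrically shrinking numbers of covariates. The number of pseudo-signals is not restricted.

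**Keywords:** One covariate at a time, hidden signals, additive model, minimax optimality, memory constraints, Chebyshev polynomials.

**JEL classification:** C14, C52, C55.

## 1 Introduction

Many methods for high-dimensional regression examine the covariates one by one. Examples are sure independence screening (Fan and Lv, 2008), its additive version (Fan, Feng and Song, 2011), and the OCMT method of Chudik, Kapetanios and Pesaran (2018). They are attractive because they never work with more than a few covariates at once. Their common difficulty is that a relevant covariate can have no marginal association with the response. The remedy is to scan the covariates again after controlling for those already chosen, so the cost of such a method is governed by its number of stages.

Su, Yang, Zhang and Zhou (2022, henceforth SYZZ) develop OCMT for additive models. They show that, with high probability, it finds all $p^*$ signals within $p^*$ stages, provided that pseudo-signals are few. Since $p^*$ may grow like a power of the sample size, this leaves basic questions open. How many stages do hidden signals really force? Could a better statistic, or a cleverer use of memory, save some of them? What happens when most covariates are pseudo-signals?

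We answer these questions under Assumptions 1–5 below. The main assumption is that, on small sets of covariates, the additive correlation operator has its eigenvalues in $[a,b]$, apart from at most $r$ larger ones. Write

$$
\kappa=\frac ba,\qquad \theta(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \chi_K(\kappa)=\frac1{\cosh^2\{(K-r)_+\,\theta(\kappa)\}}. \tag{1.1}
$$

We compare all procedures that scan the covariates in a fixed order and whose memory is smaller than $p$ by a polylogarithmic factor. There are three results.

First, the minimax share of signal variance left unexplained after $K$ stages converges to $\chi_K(\kappa)$. In particular, each unrestricted eigenvalue costs exactly one stage.

Second, if the weakest signal has norm $\rho$, selection has a sharp threshold at $\log(1/\rho)/\theta(\kappa)$ stages. Above it the true model can be recovered. Below it no procedure can even guarantee that its selected set contains the true model. The threshold is $O(\log n)$, although there may be polynomially many signals.

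Third, both limits are attained with the test statistic of SYZZ, at their signal strength and with no bound on the number of pseudo-signals. The main change is that the critical value is replaced by a quota that shrinks from stage to stage.

Forward selection methods (Zhang, 2011; Kozbur, 2020; Kapetanios, Sarafidis and Ventouri, 2026) add one covariate per scan, so they need at least $p^*$ scans. For linear models under two-sided sparse eigenvalue conditions, iterative hard thresholding reduces the error by a constant factor in $O(\kappa)$ iterations (Jain, Tewari and Kar, 2014). Lin and Xiao (2015) obtain the order $\sqrt\kappa$, up to a logarithm, for the Lasso. These are upper bounds on orders of magnitude.

The expression (1.1) is the classical bound for conjugate gradients. See Greenbaum (1979) for its sharpness and Axelsson and Lindskog (1986) for outlying eigenvalues. We use the polynomial arguments of both. The matching lower bounds known to us restrict the operations of the algorithm, either to matrix-vector products (Nemirovski, 1992) or to updates in prescribed linear spans (Chen, Luo and Zhang, 2017). They do not apply to a procedure that may compute any function of the raw columns it sees. Our lower bound adapts the round-by-round method for pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). The memory bounds of Steinhardt and Duchi (2015) and Sharan, Sidford and Valiant (2019) concern a different setting, in which observations rather than covariates are streamed.

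Section 2 describes the model and the class of procedures. Section 3 presents our procedure, and Section 4 shows that it cannot be improved. Section 5 concludes. Appendix A states the technical lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

*Notation.* For a function $h$ of the covariates, $\|h\|^2=E[h(X)^2]$. We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product on the sample in use. The Euclidean norm and the size of a set are both denoted by $|\cdot|$. The Hölder norm of order $d>0$ on $[0,1]$, which includes the supremum norm, is $\|\cdot\|_{(d)}$. TV is total variation distance, and $x_+=\max(x,0)$. The constant $C$ does not depend on $n$ and may change between lines.

## 2 The Model and One-at-a-Time Procedures

### 2.1 The Model

We observe $n$ copies of $(Y,X_1,\dots,X_p)$, where

$$
Y=f(X)+\varepsilon,\qquad f(X)=\sum_{j\in S}f_j(X_j),\qquad E[f_j(X_j)]=0 .
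$$

The set $S$ of signals is unknown. An intercept could be added, since every regression below includes one. The data are the columns $\boldsymbol y,\boldsymbol x_1,\dots,\boldsymbol x_p\in\mathbb R^n$.

We evaluate a set $A$ of covariates by

$$
\mathcal L(A)=\frac{E[\operatorname{Var}\{f(X)\mid X_l,\ l\in A\}]}{\operatorname{Var}f(X)}\in[0,1].
$$

This is the share of signal variance that no function of these covariates can explain.

### 2.2 Signals, Hidden Signals, and Layers

The net effect of $X_l$ is $\|E(Y\mid X_l)\|$. In the terminology of SYZZ, a signal with negligible net effect is *hidden*, and a covariate outside $S$ with a non-negligible net effect is a *pseudo-signal*. We need a graded version of being hidden.

**Definition 1.** Signals $W_1,\dots,W_{s_0}$ are *layered*, with layer numbers $k_1\ge\dots\ge k_{s_0}\ge1$, if every $W_j$ with $k_j\ge2$ is independent of $(Y,\{W_i:k_i\le k_j-2\})$.

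Thus a signal in layer 2 is independent of $Y$. A signal in layer 3 is independent of $Y$ and layer 1 taken together, and so on.

### 2.3 Procedures with $K$ Stages and Memory $M$

**Definition 2.** A *$(K,M)$-procedure* reads $\boldsymbol x_1,\dots,\boldsymbol x_p$ in this order $K$ times. Each reading of the whole list is a stage. Its state is a pair $(w,\mathcal R)$, where $w\in\{0,1\}^M$ and $\mathcal R$ is a set of at most $M$ retained covariates. Initially $w=0$ and $\mathcal R=\emptyset$.

On reading $\boldsymbol x_l$, it moves to a state $(w',\mathcal R')$ with $\mathcal R'\subseteq\mathcal R\cup\{l\}$. The new state is any measurable function of the stage, $l$, the old state, $\boldsymbol y$, $\boldsymbol x_l$, the columns $(\boldsymbol x_j)_{j\in\mathcal R}$ and an independent random seed. The selected set $\hat S$ is the final $\mathcal R$.

The response and the retained columns are available exactly, and computation is free. The class contains OCMT, iterated screening and forward regression with any test statistic, as long as their working sets fit in memory. It also contains these methods followed by any processing of the retained columns, such as the adaptive group Lasso of Huang, Horowitz and Wei (2010).

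### 2.4 Basic Assumptions

The constants $\sigma,d,B_f,B_p>0$, $B_X>1$, $0<a<1<b$ and the integer $r\ge0$ are fixed. Let $m_n=\lceil n^{1/(2d+1)}\rceil$ and $\tau_n=(m_n\log n/n)^{1/2}$.

**Assumption 1.** The observations are i.i.d., $E(\varepsilon\mid X)=0$, and $E(e^{z\varepsilon}\mid X)\le e^{\sigma^2z^2/2}$ for all real $z$.

**Assumption 2.** Each $X_l$ has a density on $[0,1]$ with values in $[1/B_X,B_X]$.

**Assumption 3.** $1\le|S|\le s_n$, $\ \sum_{j\in S}\|f_j\|_{(d)}\le B_f$, and $\min_{j\in S}\|f_j\|\ge\rho_n$.

**Assumption 4.** Let $|A|\le s_n\log^2n$, and consider tuples of mean-zero square-integrable variables $g_l(X_l)$, $l\in A$. In

$$
a\sum_{l\in A}\|g_l\|^2\ \le\ \Big\|\sum_{l\in A}g_l\Big\|^2\ \le\ b\sum_{l\in A}\|g_l\|^2, \tag{2.1}
$$

the first inequality holds for all tuples, and the second holds on a subspace of codimension at most $r$.

**Assumption 5.** The sequences $p=p_n$, $s_n$, $\rho_n$ and $M_n$ satisfy:

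1. $p_n\le n^{B_p}$, and $s_n\le n^{B_s}$ for some $B_s<d/(2d+1)$;
2. $\rho_n\to0$, $\ \rho_n/\tau_n\to\infty$, and $s_n/\log(1/\rho_n)\to\infty$;
3. $s_n\log^3n\le M_n=o(p_n/\log^7n)$.

Let $\mathcal P_n$ be the set of distributions that satisfy Assumptions 1–4.

Assumption 1 and the bound on the sum of Hölder norms are stronger than the corresponding conditions of SYZZ. The signal strength condition $\rho_n/\tau_n\to\infty$ follows from their Assumption 9′. Our range for $B_s$ contains theirs, which lies below $(d-1)/(2d+1)$.

Assumption 4 replaces their rank condition, their bound on the number of pseudo-signals, and their requirement that noise variables remain weak after conditioning. The two sets of conditions are not nested, because SYZZ allow arbitrary dependence among noise variables.

For an example with $r>0$, let the covariates be independent given a latent variable $F$ with $r+1$ values. Suppose each has maximal correlation at most $\varrho\in(0,1)$ with $F$. Since

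$$
\Big\|\sum g_l\Big\|^2=\sum E\operatorname{Var}(g_l\mid F)+\operatorname{Var}\Big\{\sum E(g_l\mid F)\Big\},
$$

Assumption 4 holds with $a=1-\varrho^2$ and any $b>1$. In this example every covariate outside $S$ can be a pseudo-signal.

## 3 The Multiple-Stage Procedure

### 3.1 The Test Statistic and Shrinking Quotas

Let $\mathcal B$ be the space of splines of a fixed degree at least $d$ on $m_n$ equal intervals. Let $\mathcal F_A$ consist of the functions $c+\sum_{l\in A}g_l(x_l)$ with $g_l\in\mathcal B$. Denote the sample projection on $\mathcal F_A$ by $\Pi_A$, and put

$$
\mathrm{RSS}(A)=\|\boldsymbol y-\Pi_A\boldsymbol y\|_n^2,\qquad G_l(A)=\mathrm{RSS}(A)-\mathrm{RSS}(A\cup\{l\}).
$$

With preselected set $A$, the statistic of SYZZ is $nG_l(A)/\{\mathrm{RSS}(A)-G_l(A)\}$. It ranks the candidates in the same way as $G_l(A)$.

Fix integers $u\ge1$ and $\omega\ge4$. A *run* of length $K$ with base $u$ starts from a set $A_0$. At stage $k=1,\dots,K$, it forms $A_k$ by adding the

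$$
u\,\omega^{K-k+1}
$$

covariates outside $A_{k-1}$ with the largest values of $G_l(A_{k-1})$. Ties are broken by index.

Let $V_l$ be the space of sample vectors of the functions $g(X_l)$, $g\in\mathcal B$, that have sample mean zero. For $0<\hat a<\hat b$, call a set *$(\hat a,\hat b)$-regular* if (2.1) holds on it with $\|\cdot\|_n$, $g_l\in V_l$ and the constants $\hat a,\hat b,r$. For $0<\eta<1$, put

$$
\hat\kappa_\eta=\frac{\hat b\,(1+\eta)}{\hat a\,(1-\eta)}.
$$

**Proposition 3.1.** *Let $A_0\subseteq\dots\subseteq A_K\subseteq\bar A$, where $\bar A$ is $(\hat a,\hat b)$-regular. Put $E_k=\mathrm{RSS}(A_k)-\mathrm{RSS}(\bar A)$.*

*(i) Suppose that the $A_k$ come from a run with base $u$, that $|\bar A\setminus A_K|\le u$, and that $\eta=6(\hat a\omega)^{-1/2}<1$. Then*

$$
E_K\le\chi_K(\hat\kappa_\eta)\,E_0 .
$$

*(ii) Suppose instead that each $A_k$ contains every $l$ with $G_l(A_{k-1})>\varsigma$. Then, for every $\eta\in(0,1)$,*

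$$
E_K\le\max\Big\{\chi_K(\hat\kappa_\eta)E_0,\ \frac{K^2|\bar A|\,\varsigma}{\hat a\eta^2}\Big\}.
$$

The proposition is deterministic. The selected models need not contain the conjugate gradient iterates. The proof shows instead that the score vectors of different stages are nearly orthogonal, and that this property alone gives the conjugate gradient rate.

Part (ii) covers the original rule of SYZZ with critical value $\varsigma_n$, on taking $\varsigma=\varsigma_n\mathrm{RSS}(\emptyset)/n$. Its second term grows with the number of selected pseudo-signals. The quotas in part (i) remove that term.

### 3.2 The Procedure and Its Asymptotic Properties

The right base for a run is the number of signals still missing. This is unknown, so we try several bases in the same scans. Given integers $\omega$, $L$ and $I$, the procedure is as follows.

1. Divide the observations into $I+1$ folds of size $\lfloor n/(I+1)\rfloor$, and set $A=\emptyset$.
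2. In round $i=1,\dots,I$, use fold $i$. For every power of two $u$ with $1\le u<2s_n$, carry out a run of length $L$ with base $u$, starting from $A$. These runs proceed in parallel. Replace $A$ by the union of their final sets.
3. On the last fold, keep $l\in A$ if $\mathrm{RSS}(A\setminus\{l\})-\mathrm{RSS}(A)>\rho_n\tau_n$.

Step 3 uses only retained columns, so the procedure has $IL$ stages. Its cutoff may be replaced by any sequence of larger order than $\tau_n^2$ and smaller order than $\rho_n^2$. Define

$$
K_n^*=\frac{\log(1/\rho_n)}{\theta(\kappa)} .
$$

**Theorem 3.1.** *Suppose that Assumption 5 holds, and fix $\epsilon\in(0,1)$.*

*(i) Fix $K\ge1$. Take $I=1$ and $L=K$, and omit Step 3. If the constant $\omega$ is large enough, then*

$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}E_P\,\mathcal L(\hat S)\le\chi_K(\kappa)+\epsilon .
$$

*(ii) Take $I=\lfloor(1+\epsilon)K_n^*/L\rfloor$. If the constants $\omega$ and $L$ are large enough, then*

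$$
\inf_{P\in\mathcal P_n}P(\hat S=S)\to1 .
$$

*In both cases the procedure is an $(IL,M_n)$-procedure for all large $n$.*

## 4 The Number of Stages That Every Procedure Needs

### 4.1 A Bound for Layered Signals

Suppose that $W_1,\dots,W_{s_0}$ are layered. We *plant* them among $p\ge s_0$ covariates as follows. Divide $\{1,\dots,p\}$ into $s_0$ consecutive segments, each of length at least $\lfloor p/s_0\rfloor$. Place $W_j$ at a uniformly random position in segment $j$, independently across $j$. Fill the other positions of segment $j$ with variables that have the law of $W_j$ and are independent of each other and of everything else.

**Proposition 4.1.** *For any planted layered signals, any sample size and any $(K,M)$-procedure,*

$$
\Pr\big(\hat S\text{ contains a signal with }k_j>K\big)\le10\Big\{\frac{K^3s_0^3M\log(2p+2)}{p}\Big\}^{1/2}.
$$

*The probability includes the choice of positions.*

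So a procedure with small memory advances by at most one layer per stage. The proposition needs none of Assumptions 1–5, and it places no restriction on the dependence between adjacent layers.

### 4.2 The Minimax Results

In the next two theorems, $\hat S$ ranges over all procedures of Definition 2 with memory $M_n$ and the stated number of stages.

**Theorem 4.1.** *Suppose that Assumption 5 holds. For every fixed number of stages $K\ge1$,*

$$
\lim_{n\to\infty}\ \inf_{\hat S}\ \sup_{P\in\mathcal P_n}E_P\,\mathcal L(\hat S)=\frac1{\cosh^2\{(K-r)_+\,\theta(\kappa)\}} .
$$

**Theorem 4.2.** *Suppose that Assumption 5 holds, and fix $\epsilon\in(0,1)$.*

*(i) With $\lfloor(1+\epsilon)K_n^*\rfloor$ stages, $\ \sup_{\hat S}\inf_{P\in\mathcal P_n}P(\hat S=S)\to1$.*

*(ii) With $\lfloor(1-\epsilon)K_n^*\rfloor$ stages, $\ \sup_{\hat S}\inf_{P\in\mathcal P_n}P(\hat S\supseteq S)\to0$.*

For example, let $\kappa=9$ and $r=0$. The limiting unexplained shares after one, two, three and four stages are about $64\%$, $22\%$, $6.1\%$ and $1.6\%$, and $K_n^*=\log_2(1/\rho_n)$.

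Neither limit depends on $M_n$. Raising the memory from $s_n\log^3n$ to almost $p$ does not lower the limiting loss at any stage. For $K\le r$ the limit in Theorem 4.1 is one, so some restriction on the large eigenvalues is necessary for guaranteed progress in a bounded number of stages.

The distributions used for the lower bounds have linear components, independent Gaussian errors, nearly uniform marginal densities and no pseudo-signals. The cost in stages is therefore caused by hidden signals alone. Within $\mathcal P_n$, pseudo-signals and nonlinear components add nothing to either limit.

## 5 Conclusion

Under a sparse eigenvalue condition that allows finitely many unrestricted large eigenvalues, we have found the minimax accuracy of one-at-a-time selection at every fixed number of stages, and the first-order number of stages needed for exact selection. The OCMT statistic with shrinking quotas attains both.

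Two limitations should be noted. The results are asymptotic, and the factor $\omega^L$ in the quotas can be large. In addition, the lower bounds assume a fixed reading order. This is no restriction for methods such as OCMT, whose statistics within a stage do not depend on the order. We do not treat procedures that both reorder the covariates and update their model in the middle of a stage.

## Appendix A Technical Lemmas

Let $P_l$ be the sample projection on $V_l$. We give $\bigoplus_lV_l$ the sum of the empirical inner products.

**Lemma A.1.** *In the setting of Proposition 3.1, put $e_k=(\Pi_{\bar A}-\Pi_{A_k})\boldsymbol y$ and $\gamma_k=(P_le_k)_{l\in\bar A}$. Then $\|e_k\|_n^2=E_k$ and $\|\gamma_k\|^2\ge\hat aE_k$. If $E_K>0$ and*

$$
\max_{0\le i\le K}\sum_{j\ne i}\frac{|\langle\gamma_i,\gamma_j\rangle|}{\|\gamma_i\|\|\gamma_j\|}\le\eta<1, \tag{A.1}
$$

*then $E_K\le\chi_K(\hat\kappa_\eta)E_0$.*

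**Lemma A.2.** *Suppose that Assumptions 1–5 hold, and consider a fold of size at least $n/(C\log n)$. Each of the following holds with probability $1-O(1/n)$, uniformly over $\mathcal P_n$.*

*(i) For all $A$ with $|A|\le s_n\log^2n$ and all $h\in\mathcal F_A$,*

$$
\big|\|h\|_n^2-\|h\|^2\big|\le\|h\|^2/\log n .
$$

*Moreover, all such sets are $(a_n,b_n)$-regular, for deterministic sequences $a_n\to a$ and $b_n\to b$.*

*(ii) For a given set $A$, all sets $A'$ and all $l\in A$,*

$$
\|(\Pi_{A\cup A'}-\Pi_A)\boldsymbol\varepsilon\|_n\le C|A'|^{1/2}\tau_n,\qquad \|(\Pi_A-\Pi_{A\setminus\{l\}})\boldsymbol\varepsilon\|_n\le C\tau_n .
$$

The remaining lemmas construct the difficult distributions. Let $\psi$ be a smooth, compactly supported density with mean zero, variance one and finite Fisher information $\mathcal I=\int\psi'^2/\psi$. We can make $\mathcal I$ arbitrarily close to one: multiply the square root of the normal density by a wide, smooth, even cutoff, then square, normalize and rescale.

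Let $\xi=(\xi_1,\dots,\xi_{K+1})'$ have i.i.d. entries with density $\psi$. For an invertible upper bidiagonal matrix $R$, put

$$
Z=R\xi,\qquad J=\operatorname{Var}(Z)=RR'. \tag{A.2}
$$

Then $Z_k$ depends only on $(\xi_k,\xi_{k+1})$ for $k\le K$, and $Z_{K+1}$ depends only on $\xi_{K+1}$.

**Lemma A.3.** *Let $\lambda_0,\dots,\lambda_K$ be distinct positive numbers with Lagrange basis polynomials $\ell_0,\dots,\ell_K$. There is an $R$ as in (A.2), with nonzero superdiagonal entries, such that $J$ has these eigenvalues and*

$$
E\operatorname{Var}(\xi_1\mid Z_1,\dots,Z_K)\ge\mathcal I^{-1}\Big(\sum_{i=0}^K|\ell_i(0)|\Big)^{-2}.
$$

**Lemma A.4.** *Fix $a'>a$, $b'<b$ and $\bar z<\infty$. There is an integer $t$, not depending on $K$ or $R$, with the following property. Suppose that $\max_k|Z_k|\le\bar z$, that all eigenvalues of $J$ are at least $a'$, and that at most $r$ of them exceed $b'$. Then there are variables $W_{k,i}\in[0,1]$, for $k\le K+1$ and $i\le t$, such that:*

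*(i) $Z_k=(12/t)^{1/2}\sum_{i\le t}(W_{k,i}-1/2)$, and $EW_{k,i}=1/2$;*

*(ii) the group $(W_{k,i})_{i\le t}$ is a function of $Z_k$ and an auxiliary variable, where the auxiliary variables are independent of each other and of $\xi$;*

*(iii) Assumption 2 holds for each $W_{k,i}$, and the conditions on (2.1) in Assumption 4 hold for the whole collection.*

## Appendix B Proofs of the Main Results

**Proof of Proposition 3.1.** We may assume that $E_K>0$. By Lemma A.1 it suffices to verify (A.1).

For $l\in\bar A$, the block $\gamma_{k,l}$ equals $P_l(\boldsymbol y-\Pi_{A_k}\boldsymbol y)$. It vanishes if $l\in A_k$. For $l\in\bar A\setminus A_k$,

$$
G_l(A_k)=\max_{0\ne g\in V_l}\frac{\langle\boldsymbol y-\Pi_{A_k}\boldsymbol y,\,g\rangle_n^2}{\|g-\Pi_{A_k}g\|_n^2}.
$$

By regularity, the denominator lies between $\hat a\|g\|_n^2$ and $\|g\|_n^2$. Hence

$$
\|\gamma_{k,l}\|_n^2\le G_l(A_k)\le\|\gamma_{k,l}\|_n^2/\hat a . \tag{B.1}
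$$

(i) Let $0\le i<j\le K$. Stage $i+1$ admits $u\omega^{K-i}$ covariates, and each has a statistic at least as large as that of any $l\in\bar A\setminus A_j$. Averaging (B.1) over the admitted covariates gives, for such $l$,

$$
\|\gamma_{i,l}\|_n^2\le G_l(A_i)\le\frac{\|\gamma_i\|^2}{\hat a\,u\,\omega^{K-i}} .
$$

The vector $\gamma_j$ is supported on $\bar A\setminus A_j$. This set has at most $u(1+\omega+\dots+\omega^{K-j})\le2u\omega^{K-j}$ elements. By the Cauchy–Schwarz inequality,

$$
|\langle\gamma_i,\gamma_j\rangle|\le(2/\hat a)^{1/2}\,\omega^{-(j-i)/2}\,\|\gamma_i\|\|\gamma_j\| .
$$

Since $\omega\ge4$, each sum in (A.1) is at most $2(2/\hat a)^{1/2}\sum_{h\ge1}\omega^{-h/2}\le6(\hat a\omega)^{-1/2}$.

(ii) For $i<j$ and $l\in\bar A\setminus A_j$, (B.1) gives $\|\gamma_{i,l}\|_n^2\le\varsigma$. Also $\|\gamma_i\|^2\ge\hat aE_K$. Each term in (A.1) is therefore at most $\{|\bar A|\varsigma/(\hat aE_K)\}^{1/2}$. So (A.1) holds unless $E_K\le K^2|\bar A|\varsigma/(\hat a\eta^2)$. ∎

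**Proof of Theorem 3.1.** Throughout, $\omega$ and $L$ are constants, and all $o(1)$ terms are uniform over $\mathcal P_n$. Assumption 5 gives $I=O(\log n)$.

*Memory.* A run with base $u$ adds at most $2u\omega^L$ covariates, so a round adds at most $8s_n\omega^L$. All sets that occur, even after adding $S$, have size $O(s_n\log n)$. This is below $s_n\log^2n$ for large $n$. During a stage, each run retains its current leading candidates and recomputes their statistics from the retained columns. The index lists take $O(s_n\log^2n)$ bits. Memory $M_n$ therefore suffices.

*Approximation.* Spline approximation (de Boor, 2001) gives $f_j^\circ\in\mathcal B$ with $\|f_j-f_j^\circ\|_\infty\le C\|f_j\|_{(d)}m_n^{-d}$. Put $f^\circ=\sum_{j\in S}f_j^\circ$. Then

$$
\|f-f^\circ\|_\infty\le\sum_{j\in S}\|f_j-f_j^\circ\|_\infty\le Cm_n^{-d}\le C\tau_n=o(\rho_n).
$$

Define $D(A)=\min_{h\in\mathcal F_A}\|f^\circ-h\|$. For large $n$, the first inequality in (2.1) gives

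$$
D(A)^2\ge a\sum_{j\in S\setminus A}\operatorname{Var}f_j^\circ(X_j)\ge a\,|S\setminus A|\,\rho_n^2/4 . \tag{B.2}
$$

*One round.* The set with which a fold is entered depends only on earlier folds. We apply Lemma A.2 to every fold, conditionally on the earlier ones. With probability $1-o(1)$ all its conclusions hold, and we work on this event.

Suppose a round starts from $A$, with $u_0=|S\setminus A|\ge1$. Consider the run whose base satisfies $u_0\le u<2u_0$. Let $A_0=A,\dots,A_L$ be its sets, and put $\bar A=A_L\cup S$. Then $|\bar A\setminus A_L|\le u$ and $|\bar A\setminus A|\le4u_0\omega^L$. Since $f^\circ\in\mathcal F_{\bar A}$,

$$
e_k=(f^\circ-\Pi_{A_k}f^\circ)+(\Pi_{\bar A}-\Pi_{A_k})(\boldsymbol\varepsilon+f-f^\circ).
$$

The range of $\Pi_{\bar A}-\Pi_{A_k}$ lies in that of $\Pi_{\bar A}-\Pi_A$. By Lemma A.2(ii), the second term has norm at most $C(u_0\omega^L)^{1/2}\tau_n$, which is $o(1)D(A)$ by (B.2). By Lemma A.2(i), the first term has norm $(1+o(1))D(A_k)$.

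Put $\eta=6(a\omega)^{-1/2}$ and $\kappa_\omega=\kappa(1+\eta)/(1-\eta)$, taking $\omega$ so large that $\eta<1$. The set $A^+$ produced by the round contains $A_L$. Proposition 3.1(i) and the continuity of $\chi_L$ now give

$$
D(A^+)\le D(A_L)\le\big\{\chi_L(\kappa_\omega)^{1/2}+o(1)\big\}D(A). \tag{B.3}
$$

*Part (i).* We have $\|f\|\ge a^{1/2}\rho_n$, so $\|f-f^\circ\|=o(\|f\|)$. Thus $D(\emptyset)\le(1+o(1))\|f\|$, and

$$
\mathcal L(\hat S)^{1/2}\le\frac{D(\hat S)+\|f-f^\circ\|}{\|f\|}\le\chi_K(\kappa_\omega)^{1/2}+o(1).
$$

The claim follows because $\mathcal L\le1$ and $\kappa_\omega\to\kappa$ as $\omega\to\infty$.

*Part (ii).* Write $\theta=\theta(\kappa)$. Choose $\omega$ and $L$ so large that

$$
2\chi_L(\kappa_\omega)^{1/2}\le\exp\{-L\theta/(1+\epsilon/2)\}.
$$

If a signal were still missing after round $I$, then (B.3) would apply to every round. This would give

$$
D(A)\le C\exp\{-IL\theta/(1+\epsilon/2)\}\le C\rho_n^{(1+\epsilon)/(1+\epsilon/2)}=o(\rho_n),
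$$

which contradicts (B.2). Hence $S\subseteq A$ when Step 3 begins.

The statistic in Step 3 is $\|(\Pi_A-\Pi_{A\setminus\{l\}})\boldsymbol y\|_n^2$. If $l\notin S$, then $f^\circ\in\mathcal F_{A\setminus\{l\}}$, so the statistic is at most $C\tau_n^2$. If $l\in S$, its square root is at least

$$
(1-o(1))D(A\setminus\{l\})-C\tau_n\ge a^{1/2}\rho_n/4 .
$$

Step 3 therefore returns $S$. ∎

**Proof of Proposition 4.1.** Put $N=\lfloor p/s_0\rfloor$ and $\Lambda=KM\log(2p+2)$. We prove the bound $7Ks_0(\Lambda/N)^{1/2}$, which implies the proposition because $N\ge p/(2s_0)$. We may assume that $\Lambda\le N$.

*Step 1: reduction to finite alphabets.* Condition on the seed. There are finitely many transition rules, one for each stage, position and old state. Each is a measurable function with finitely many values. By martingale convergence, each rule agrees, outside an event of arbitrarily small probability, with a rule that sees its arguments only after rounding to a fine finite grid. Rounding each variable preserves Definition 1 and the planted structure. We may thus assume that all variables take finitely many values. The bound below does not depend on how many.

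*Step 2: turns and messages.* Call the reading of segment $j$ in stage $k$ a *turn* of $j$. Its *message* is the state at the end of the turn, together with the values of the retained columns. The message is a function of $\boldsymbol y$, the previous message and the columns of segment $j$.

For a history $h$ of messages, let $\mathcal A_j(h)$ be the set of values of segment $j$ that reproduce all messages of $j$ in $h$. We suppress its dependence on $\boldsymbol y$. The history $h$ occurs if and only if each segment $j$ lies in $\mathcal A_j(h)$.

Let $\iota_j$ be the position of $W_j$, and let $\boldsymbol w_j$ be its column, with law $Q_j$. Let $\mu_j$ be the law of a segment whose columns are all i.i.d. $Q_j$. Given

$$
v=\big(\boldsymbol y,(\iota_j,\boldsymbol w_j)_{j\le s_0}\big),
$$

the segments are independent, and segment $j$ has law $\mu_j(\cdot\mid\boldsymbol x_{\iota_j}=\boldsymbol w_j)$. Consequently, given $(v,h)$, the message at the next turn, say of $j$, is generated by a segment drawn from

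$$
\mu_j\big(\cdot\mid\mathcal A_j(h),\ \boldsymbol x_{\iota_j}=\boldsymbol w_j\big).
$$

Call this the *true kernel*. The *null kernel* draws the segment from $\mu_j(\cdot\mid\mathcal A_j(h))$ instead. Where the conditioning event of the true kernel has probability zero, define the true kernel to equal the null kernel.

*Step 3: a reference process.* Call the turn of $j$ in stage $k$ *early* if $k<k_j$. In the reference process, $v$ has its true law, early turns use the null kernel, and all other turns use the true kernel. Both kernels keep $\mu_j(\mathcal A_j(h))$ positive, so the process is well defined. Write $E^0$ for its expectation.

Coupling the true and reference processes turn by turn shows that their total variation distance is at most

$$
\sum_{\text{early turns}}E^0\,\mathrm{TV}(\text{true kernel},\text{null kernel}). \tag{B.4}
$$

Consider an early turn of $j$ in stage $k$. The preceding turns of this stage belong to segments $i<j$. They are early too, because $k_i\ge k_j>k$. A non-early turn in a previous stage belongs to a segment $i$ with $k_i\le k-1\le k_j-2$.

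In the reference process, the history before our turn therefore depends only on $\boldsymbol y$, the pairs $(\iota_i,\boldsymbol w_i)$ with $k_i\le k_j-2$, and independent randomization. By Definition 1, $(\iota_j,\boldsymbol w_j)$ is independent of $(\boldsymbol y,h)$.

Let $\pi_{l,h}$ be the law of column $l$ under $\mu_j(\cdot\mid\mathcal A_j(h))$. Let $\Delta(h)$ be the average of $\mathrm{TV}(\pi_{l,h},Q_j)$ over the positions $l$ of segment $j$. Let $h^+$ be $h$ followed by the next message, drawn from the null kernel.

Fix $\boldsymbol y$, $h$ and $\iota_j=l$. We must average the distance between the two kernels over $\boldsymbol w_j\sim Q_j$. Replacing $Q_j$ by $\pi_{l,h}$ changes this average by at most $\mathrm{TV}(\pi_{l,h},Q_j)$. After the replacement, the average is the distance between the joint law of column $l$ and the message, under $\mu_j(\cdot\mid\mathcal A_j(h))$, and the product of its marginals. This equals the conditional mean of $\mathrm{TV}(\pi_{l,h^+},\pi_{l,h})$. By the triangle inequality, the term of (B.4) for this turn is at most

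$$
2E^0\Delta(h)+E^0\Delta(h^+). \tag{B.5}
$$

*Step 4: the information bound.* Consider the history $h$ at any fixed time up to which all turns of $j$ have been early. In the reference process it can be generated by drawing one segment from $\mu_j$, independently of everything else, and using it in all these turns. Condition on all other randomness. Then $h$ is a function of this segment, and the conditional law of the segment given $h$ is $\mu_j(\cdot\mid\mathcal A_j(h))$.

Let $\mathbf s$ be the sequence of states at the ends of the turns of $j$. It has at most $\{2^M(p+1)^M\}^K=e^\Lambda$ possible values. Let $\mathcal R(\mathbf s)$ be the set of columns of segment $j$ retained in these states, so that $|\mathcal R(\mathbf s)|\le KM$. Knowing $h$ is equivalent to knowing $\mathbf s$ and the values of the columns in $\mathcal R(\mathbf s)$.

Given $h$, the other columns have their product law conditioned on an event. Let $\alpha(h)$ be the probability of that event. The probability of $h$ is $\alpha(h)$ times the probability of the retained values. Summing over these values and then over $\mathbf s$ gives $E^0[1/\alpha(h)]\le e^\Lambda$. By Jensen's inequality, $E^0\log\{1/\alpha(h)\}\le\Lambda$.

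Relative entropy with respect to a product law is superadditive, so

$$
\sum_{l\notin\mathcal R(\mathbf s)}\mathrm{KL}(\pi_{l,h}\,\|\,Q_j)\le\log\{1/\alpha(h)\}.
$$

The inequalities of Pinsker and Jensen now yield

$$
E^0\Delta(h)\le\frac{KM}N+\Big(\frac\Lambda{2N}\Big)^{1/2}\le2\Big(\frac\Lambda N\Big)^{1/2}.
$$

This applies to both histories in (B.5). Hence (B.4) is at most $6Ks_0(\Lambda/N)^{1/2}$.

*Step 5: conclusion.* If $k_j>K$, every turn of $j$ is early. In the reference process $\iota_j$ is then independent of the whole history, so $\iota_j\in\hat S$ with probability at most $M/N$. Adding $s_0M/N\le s_0(\Lambda/N)^{1/2}$ to the bound on (B.4) completes the proof. ∎

**Proof of Theorem 4.1.** The upper bound is Theorem 3.1(i). For the lower bound we first describe a construction that will also be used for Theorem 4.2.

*The construction.* Take $R$ as in (A.2), satisfying the hypotheses of Lemma A.4, and let $W_{k,i}$ be the resulting variables. Let $(c_1,\dots,c_{K+1})$ be the first row of $R^{-1}$. For a constant $\delta>0$, put

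$$
f=\delta\xi_1=\delta(12/t)^{1/2}\sum_{k=1}^{K+1}\sum_{i=1}^tc_k(W_{k,i}-1/2),\qquad Y=f+\varepsilon, \tag{B.6}
$$

where $\varepsilon\sim N(0,\sigma^2)$ is independent of everything else.

Assign $W_{k,i}$ to layer $k$, and list the signals in decreasing order of layers. Among the entries of $\xi$, layer $k$ depends only on those with index at least $k$. For $k\ge2$, the response and the layers up to $k-2$ depend only on $\xi_1,\dots,\xi_{k-1}$. The signals are therefore layered.

Plant them as in Section 4.1. Assumptions 1 and 2 hold for every choice of positions. So does Assumption 4, because the added covariates are independent and $a<1<b$. For Assumption 3, note that

$$
|S|=(K+1)t,\qquad \sum_{j\in S}\|f_j\|_{(d)}\le C\delta t^{1/2}\sum_k|c_k|,\qquad \min_{j\in S}\|f_j\|\ge\frac{\delta\min_k|c_k|}{(B_Xt)^{1/2}} . \tag{B.7}
$$

*Choice of eigenvalues.* Fix $a<a'<b'<b$. Suppose first that $K>r$. Let $T_{K-r}$ be the Chebyshev polynomial of degree $K-r$. Take its $K-r+1$ extremal points, mapped from $[-1,1]$ to $[a',b']$, and add the $r$ points $x,2x,\dots,rx$ with $x>b'$.

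As $x\to\infty$, $\ell_i(0)$ tends to zero for each added point. For each Chebyshev point it tends to the value it has without the added points. These limiting values alternate in sign. Interpolating the Chebyshev polynomial at its extremal points therefore gives

$$
\sum_i|\ell_i(0)|\ \longrightarrow\ T_{K-r}\Big(\frac{b'+a'}{b'-a'}\Big)=\cosh\{(K-r)\theta(b'/a')\}. \tag{B.8}
$$

If $K\le r$, take instead the points $a',x,2x,\dots,Kx$. The sum then tends to one.

*The bound.* Fix $x$, and take $R$ from Lemma A.3. Its superdiagonal entries are nonzero, so every $c_k$ is nonzero. All of $R$, $t$ and $c_k$ are independent of $n$. Choose $\delta$ small enough for the bound on the Hölder norms. Since $s_n\to\infty$ and $\rho_n\to0$, (B.7) shows that all the planted distributions belong to $\mathcal P_n$ for large $n$.

By Proposition 4.1, with probability $1-o(1)$ uniformly over procedures, $\hat S$ contains no signal from layer $K+1$. The added covariates are independent of the signals, and the first $K$ layers are independent of $\xi$ given $Z_1,\dots,Z_K$. On this event,

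$$
\mathcal L(\hat S)\ge E\operatorname{Var}(\xi_1\mid Z_1,\dots,Z_K)\ge\mathcal I^{-1}\Big(\sum_i|\ell_i(0)|\Big)^{-2}.
$$

The supremum over $\mathcal P_n$ is at least the average over positions. Let $n\to\infty$. Then let $x\to\infty$, $\mathcal I\to1$, $a'\to a$ and $b'\to b$, and use (B.8). ∎

**Proof of Theorem 4.2.** Part (i) is Theorem 3.1(ii), since a procedure may leave its state unchanged during surplus stages.

For part (ii), let $K=\lfloor(1-\epsilon)K_n^*\rfloor$ and $q=\exp\{-(1+\epsilon)\theta(\kappa)\}$. Then $(1+q)^2/(1-q)^2<\kappa$, so there is a constant $c>0$ with

$$
a<c^2(1-q)^2<c^2(1+q)^2<b .
$$

Let $R$ have diagonal entries $c$ and superdiagonal entries $-cq$. Its singular values lie in $[c(1-q),c(1+q)]$, and the $Z_k$ are bounded uniformly in $K$. Lemma A.4 therefore applies with a value of $t$ that does not depend on $n$.

Use the construction (B.6), in which now $c_k=q^{k-1}/c$. The sum $\sum_k|c_k|$ is bounded, so a small constant $\delta$ gives the bound on the Hölder norms. We have $|S|=(K+1)t=O(\log(1/\rho_n))=o(s_n)$. Also $q^K\ge\rho_n^{1-\epsilon^2}$, which is of larger order than $\rho_n$. By (B.7), all the planted distributions belong to $\mathcal P_n$ for large $n$.

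Both $K$ and $|S|$ are $O(\log n)$. By Proposition 4.1, the probability that $\hat S$ contains a signal from layer $K+1$, averaged over positions, is at most

$$
C\big(M_n\log^7n/p_n\big)^{1/2}\to0 .
$$

This bound holds for every procedure, and it bounds $\inf_{P\in\mathcal P_n}P(\hat S\supseteq S)$. ∎

## Appendix C Proofs of the Technical Lemmas

**Proof of Lemma A.1.** The projections are nested, so $\langle e_i,e_j\rangle_n=E_{\max(i,j)}$.

Let $\Gamma$ map $(g_l)\in\bigoplus_{l\in\bar A}V_l$ to $\sum_lg_l$. Each $e_k$ lies in the range of $\Gamma$, and $\gamma_k=\Gamma^*e_k$. On this range, $\Gamma\Gamma^*$ has the same eigenvalues as $\Gamma^*\Gamma$. Regularity therefore gives

$$
\hat a\|e\|_n^2\le\|\Gamma^*e\|^2\le\hat b\|e\|_n^2 . \tag{C.1}
$$

Here the first inequality holds on the whole range, and the second holds on a subspace of codimension at most $r$. In particular, $\|\gamma_k\|^2\ge\hat aE_k$.

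Now assume (A.1). We may take $K>r$, since otherwise $\chi_K=1$. By Gershgorin's theorem, for all real $z_0,\dots,z_K$,

$$
(1-\eta)\sum_kz_k^2\|\gamma_k\|^2\le\Big\|\sum_kz_k\gamma_k\Big\|^2\le(1+\eta)\sum_kz_k^2\|\gamma_k\|^2 . \tag{C.2}
$$

Hence $e_0,\dots,e_K$ are linearly independent. Define a self-adjoint operator $H$ on their span by

$$
\langle e_i,He_j\rangle_n=\|\gamma_i\|^2\,\mathbf 1(i=j).
$$

By (C.1), (C.2) and the Courant–Fischer theorem, all eigenvalues of $H$ are at least $a_1=\hat a/(1+\eta)$, and at most $r$ of them exceed $b_1=\hat b/(1-\eta)$.

Put $v_k=e_k-e_{k+1}$ for $k<K$, and $v_K=e_K$. These vectors form an orthogonal basis of the span. By the definition of $H$, the vector $He_k$ is orthogonal to $v_i$ unless $i\in\{k-1,k\}$. So $He_0$ is a multiple of $v_0$, and for $k<K$ the vector $Hv_k=He_k-He_{k+1}$ lies in the span of $v_0,\dots,v_{k+1}$.

By induction, for $1\le k\le K$, the vector $H^ke_0$ lies in the span of $v_0,\dots,v_{k-1}$. It is thus orthogonal to $e_K$. For every polynomial $\phi$ of degree at most $K$ with $\phi(0)=1$, it follows that

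$$
E_K=\langle e_0,e_K\rangle_n=\langle\phi(H)e_0,e_K\rangle_n\le\|\phi(H)\|\,(E_0E_K)^{1/2}.
$$

Choose

$$
\phi(\lambda)=\frac{T_{K-r}\{(b_1+a_1-2\lambda)/(b_1-a_1)\}}{T_{K-r}\{(b_1+a_1)/(b_1-a_1)\}}\prod_{\lambda_i>b_1}\Big(1-\frac\lambda{\lambda_i}\Big),
$$

where the product runs over the eigenvalues of $H$ above $b_1$. The polynomial vanishes at those eigenvalues. On $[a_1,b_1]$ its absolute value is at most $1/\cosh\{(K-r)\theta(b_1/a_1)\}$. Since $b_1/a_1=\hat\kappa_\eta$, the lemma follows. ∎

**Proof of Lemma A.2.** Let $n'$ be the size of the fold, and put $\bar s=s_n\log^2n$.

(i) The space $\mathcal B$ has dimension at most $Cm_n$. Its elements are piecewise polynomials of fixed degree on equal intervals, so $\|g\|_\infty^2\le Cm_n\int g^2$. For $|A|\le\bar s$, write $h\in\mathcal F_A$ as a constant plus mean-zero components. Assumptions 2 and 4 and the Cauchy–Schwarz inequality give

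$$
\|h\|_\infty^2\le C\bar sm_n\|h\|^2 .
$$

An orthonormal basis $\varphi$ of $\mathcal F_A$ therefore satisfies $|\varphi(X)|^2\le C\bar sm_n$.

We use the matrix Chernoff inequality (Tropp, 2012). For $n'$ i.i.d. vectors in $\mathbb R^k$ with identity second-moment matrix and squared length at most $B$, it states that the sample second-moment matrix is within $\zeta\in(0,1)$ of the identity in spectral norm, except with probability at most $2k\exp\{-n'\zeta^2/(3B)\}$.

Take $\zeta=1/\log n$, and apply a union bound over at most $(p+1)^{\bar s}$ sets. Because $2B_s+1/(2d+1)<1$, the exponent $n'\zeta^2/(\bar sm_n)$ exceeds $\bar s\log p$ by a power of $n$. This proves the norm comparison.

Each $\mathcal F_A$ contains the constants. Minimizing over constants shows that the same comparison holds between sample and population variances. Applying it to each component and to their sum transfers (2.1) to the sample, with

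$$
a_n=a\,\frac{1-\zeta}{1+\zeta},\qquad b_n=b\,\frac{1+\zeta}{1-\zeta}.
$$

(ii) Condition on the covariates. For a projection $\Pi$ of rank $k$, Assumption 1 and the inequality of Hsu, Kakade and Zhang (2012) give

$$
\Pr\{n'\|\Pi\boldsymbol\varepsilon\|_n^2>\sigma^2(2k+3z)\}\le e^{-z}.
$$

The projection $\Pi_{A\cup A'}-\Pi_A$ has rank at most $C|A'|m_n$. Take $z=|A'|\log(2pn)$ and sum over nonempty $A'$. The total probability is at most $\sum_{j\ge1}p^j(2pn)^{-j}\le1/n$. Since $\log(2pn)\le Cm_n$ and $m_n/n'\le C\tau_n^2$, the first bound follows. The second follows in the same way from a union bound over $l$. ∎

**Proof of Lemma A.3.** Let $\boldsymbol e_1,\dots,\boldsymbol e_{K+1}$ be the standard basis. Consider the probability measure with masses $w_i$ proportional to $\lambda_i|\ell_i(0)|$ at the points $\lambda_i$. Let $J$ be the matrix of multiplication by $\lambda$ in the basis of its orthonormal polynomials. Then $J$ is tridiagonal with nonzero off-diagonal entries and has eigenvalues $\lambda_i$. Moreover, $\boldsymbol e_1'g(J)\boldsymbol e_1=\sum_iw_ig(\lambda_i)$ for every function $g$.

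Cholesky factorization in reversed order gives $J=RR'$, with $R$ upper bidiagonal. Its superdiagonal entries are nonzero because those of $J$ are. Since $R\boldsymbol e_1=R_{11}\boldsymbol e_1$, we have $\xi_1=R_{11}\boldsymbol e_1'J^{-1}Z$.

The span of $\boldsymbol e_1,\dots,\boldsymbol e_K$ equals that of $\boldsymbol e_1,J\boldsymbol e_1,\dots,J^{K-1}\boldsymbol e_1$. The error of a linear predictor of $\xi_1$ from $Z_1,\dots,Z_K$ therefore has the form $R_{11}\boldsymbol e_1'\phi(J)J^{-1}Z$, with $\deg\phi\le K$ and $\phi(0)=1$. As $\operatorname{Var}\xi_1=1$, its variance is

$$
\frac{\sum_iw_i\phi(\lambda_i)^2/\lambda_i}{\sum_iw_i/\lambda_i}=\frac{\sum_i|\ell_i(0)|\phi(\lambda_i)^2}{\sum_i|\ell_i(0)|}\ge\Big(\sum_i|\ell_i(0)|\Big)^{-2}. \tag{C.3}
$$

The last step applies the Cauchy–Schwarz inequality to $1=\phi(0)=\sum_i\ell_i(0)\phi(\lambda_i)$.

For nonlinear predictors we use the argument behind the van Trees inequality. Let $v$ be the projection of $\boldsymbol e_1$ on the kernel of the first $K$ rows of $R$. The best linear predictor has error $v'\xi$, so $|v|^2$ satisfies the bound (C.3). Put

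$$
\Psi=-\sum_kv_k\,\psi'(\xi_k)/\psi(\xi_k).
$$

The variables $Z_1,\dots,Z_K$ are constant along lines parallel to $v$. Integrating along these lines gives $E[\Psi\,g(Z_1,\dots,Z_K)]=0$ for every bounded measurable $g$. Also $E[\Psi\xi_1]=v_1=|v|^2$ and $E\Psi^2=\mathcal I|v|^2$. By the Cauchy–Schwarz inequality,

$$
E\{\xi_1-g(Z_1,\dots,Z_K)\}^2\ge|v|^2/\mathcal I .
$$

Take $g$ to be the conditional mean, which is bounded. ∎

**Proof of Lemma A.4.** Let $\nu$ be the uniform law on $[-\sqrt3,\sqrt3]$, which has variance one. Given $Z$, draw the groups $(U_{k,1},\dots,U_{k,t})$ independently across $k$. Group $k$ has the law of $t$ i.i.d. draws from $\nu$ conditioned on

$$
t^{-1/2}\sum_iU_{k,i}=Z_k .
$$

For large $t$ this is the uniform law on a nonempty slice of the cube. Put $W_{k,i}=1/2+U_{k,i}/\sqrt{12}$. Parts (i) and (ii) hold by construction and exchangeability. In the rest of the proof, the constants in $O(\cdot)$ depend only on $\bar z$.

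*Pair densities.* Let $h_t$ be the density of $t^{-1/2}$ times a sum of $t-2$ independent draws from $\nu$. We have $|\sin x/x|\le(1+x^2/3)^{-1/2}$. For $t\ge12$, the characteristic function of $h_t$ is therefore bounded in absolute value by $(1+x^2/12)^{-3}$. By Fourier inversion and dominated convergence, $h_t$ and its first three derivatives converge uniformly to those of the standard normal density.

Given $Z_k=z$, the density of $(U_{k,1},U_{k,2})$ with respect to $\nu\otimes\nu$ is proportional to $h_t\{z-(u+u')/\sqrt t\}$. By Taylor's theorem, uniformly in $|z|\le\bar z$, this density equals

$$
1+\beta_1\frac{u+u'}{\sqrt t}+\beta_2\frac{(u+u')^2-2}{t}+O(t^{-3/2}), \tag{C.4}
$$

where $\beta_1$ and $\beta_2$ are bounded functions of $(z,t)$. In particular, each marginal density with respect to $\nu$ is $1+O(t^{-1/2})$. This gives Assumption 2 for large $t$.

*Covariances.* Let $g,\tilde g\in L^2(\nu)$. Suppose that $g$ is orthogonal to $1$ and $u$, and that $\tilde g$ is orthogonal to $1$. By (C.4),

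$$
E[g(U_{k,1})\tilde g(U_{k,2})\mid Z]=O(t^{-3/2})\|g\|_\nu\|\tilde g\|_\nu,
$$

$$
E[g(U_{k,1})\mid Z]=O(t^{-1})\|g\|_\nu,\qquad E[\tilde g(U_{k,1})\mid Z]=O(t^{-1/2})\|\tilde g\|_\nu .
$$

Different groups are independent given $Z$. Hence, for any two distinct variables $U$ and $U'$ of the collection,

$$
\operatorname{Cov}\{g(U),\tilde g(U')\}=O(t^{-3/2})\|g\|_\nu\|\tilde g\|_\nu . \tag{C.5}
$$

Groups whose indices differ by two or more are independent. For a given $U$, the covariance in (C.5) is thus nonzero for at most $3t$ choices of $U'$.

*The quadratic form.* Up to constants, any tuple of square-integrable transformations has the form $\alpha_{k,i}U_{k,i}+g_{k,i}(U_{k,i})$, with each $g_{k,i}$ orthogonal to $1$ and $u$ in $L^2(\nu)$. Put

$$
\mathcal N=\sum_{k,i}\big(\alpha_{k,i}^2+\|g_{k,i}\|_\nu^2\big),\qquad \bar\alpha_k=t^{-1/2}\sum_i\alpha_{k,i},\qquad \tilde\alpha_{k,i}=\alpha_{k,i}-t^{-1/2}\bar\alpha_k .
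$$

The sum of the variances of the individual transformations is $\{1+O(t^{-1/2})\}\mathcal N$.

The linear part of their sum is $\bar\alpha'Z+\sum_{k,i}\tilde\alpha_{k,i}U_{k,i}$. Since $\sum_i\tilde\alpha_{k,i}=0$, exchangeability shows that the second term has conditional mean zero given $Z$. Its conditional variance is

$$
\sum_{k,i}\tilde\alpha_{k,i}^2\,E[U_{k,1}^2-U_{k,1}U_{k,2}\mid Z]=\{1+O(t^{-1/2})\}\sum_{k,i}\tilde\alpha_{k,i}^2 .
$$

The marginal densities also give $\operatorname{Var}g(U)=\{1+O(t^{-1/2})\}\|g\|_\nu^2$ and $\operatorname{Cov}\{g(U),U\}=O(t^{-1/2})\|g\|_\nu$. By (C.5), all remaining covariances sum to $O(t\cdot t^{-3/2})\mathcal N$. Therefore

$$
\operatorname{Var}\sum_{k,i}\{\alpha_{k,i}U_{k,i}+g_{k,i}(U_{k,i})\}=\bar\alpha'J\bar\alpha+\big(\mathcal N-|\bar\alpha|^2\big)+O(t^{-1/2})\mathcal N .
$$

The first two terms on the right sum to at least $\min(a',1)\mathcal N$. They sum to at most $\max(b',1)\mathcal N$ whenever $\bar\alpha$ is orthogonal to the eigenvectors of $J$ with eigenvalues above $b'$. That requirement imposes at most $r$ linear conditions. Since $\min(a',1)>a$ and $\max(b',1)<b$, part (iii) holds for all large $t$, uniformly in $K$. ∎

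## References

Axelsson, O. and G. Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48, 499–523.

Chen, Z., L. Luo and Z. Zhang (2017). Communication lower bounds for distributed convex optimization: Partition data on features. *Proceedings of the AAAI Conference on Artificial Intelligence*.

Chudik, A., G. Kapetanios and M. H. Pesaran (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica* 86, 1479–1512.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Fan, J., Y. Feng and R. Song (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association* 106, 544–557.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, 849–911.

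Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik* 33, 181–193.

Hsu, D., S. M. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Huang, J., J. L. Horowitz and F. Wei (2010). Variable selection in nonparametric additive models. *Annals of Statistics* 38, 2282–2313.

Jain, P., A. Tewari and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems* 27.

Kapetanios, G., V. Sarafidis and A. Ventouri (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica* 88, 2147–2173.

Lin, Q. and L. Xiao (2015). An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Computational Optimization and Applications* 60, 633–674.

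Nemirovski, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8, 153–175.

Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22, 211–219.

Sharan, V., A. Sidford and G. Valiant (2019). Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

Steinhardt, J. and J. Duchi (2015). Minimax rates for memory-bounded sparse linear regression. *Proceedings of the Conference on Learning Theory*.

Su, L., T. T. Yang, Y. Zhang and Q. Zhou (2022). A one-covariate-at-a-time multiple testing approach to variable selection in additive models. arXiv:2204.12023.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing* 29, 485–494.

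Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory* 57, 4689–4708.
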